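\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\End}{End}

\title{\bf Loops force exponential degree:\\ $\X$-arability of tensor network states}
\author{Claude}
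\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor network states of bond dimension $r$ on a tree are cut out by equations of degree $r+1$. For networks with loops, such as PEPS, no defining equations are known. We prove that equations of exponential degree are unavoidable. Our results include:
\begin{itemize}
\item For PEPS on $m$ sites of the square lattice, with any fixed physical and bond dimensions of at least two, a state that is nearly orthogonal to every PEPS and yet satisfies all equations of the PEPS variety up to degree $2^{\Omega(m)}$.
\item Degree lower bounds of $2^{\Omega(mr)}$ for periodic matrix product states with $r\geq18$, and $2^{\Omega(r)}$ for every graph that contains a cycle, at large enough physical dimension.
\item Exponential lower bounds on the level of the $\X$-tensions, eigencomputation and Nullstellensatz hierarchies of Derksen, Johnston and Lovitz. For PEPS we determine the worst-case Nullstellensatz degree up to a logarithm in the exponent.
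\item An exponential separation in property testing. Testing PEPS takes $2^{\Omega(m)}$ copies with perfect completeness, and $O(m\log m)$ copies with two-sided error.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Let $G$ be a simple graph with $m$ vertices and maximum degree $\Delta$, and let $\H=(\CC^n)^{\otimes m}$. Place at each vertex a tensor with one physical index of dimension $n$, and one index of dimension $r$ for each incident edge. Contracting along the edges gives a \emph{tensor network state} of \emph{bond dimension} $r$. The closure of the set of pure states obtained in this way is a projective variety, which we denote by $\X_{G,r}$.

\begin{example}
A path gives matrix product states (MPS), a cycle gives MPS with periodic boundary conditions (tensor rings), and a rectangular grid gives projected entangled pair states (PEPS).
\end{example}

For a variety $\X$, Derksen, Johnston and Lovitz~\cite{DJL24} call a mixed state \emph{$\X$-arable} if it is a mixture of states in $\X$. They give complete hierarchies for deciding $\X$-arability, for optimizing an observable over $\X$, and for certifying that a subspace avoids $\X$. At level $k$, all three are built from the space
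\[
\X^k=\spn\{\psi^{\otimes k}:\psi\psi^*\in\X\},
\]
whose annihilator consists of the degree-$k$ equations of $\X$.

When $G$ is a forest, $\X_{G,r}$ is cut out by minors of size at most $r+1$~\cite{BLF22,DJL24}. When $G$ has cycles no such description is known. In that case \cite{DJL24} falls back on the Schmidt rank across one cut, which is an incomplete test, and leaves the corresponding worst-case entries of its Table~1 blank. One can still compute $\X^k$, by expanding $\psi^{\otimes k}$ as a polynomial in the local tensors. What remains is the following.

\begin{question}
For a network with loops, how large must $k$ be before $\X^k$ distinguishes tensor network states from other states?
\end{question}

The variety has at most $mnr^\Delta$ parameters, so one might hope for a polynomial answer. We show that the answer is exponential. To state our results we use the geometric measure
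\[
E_\X(\phi)=1-\max_{\psi\psi^*\in\X}|\langle\phi,\psi\rangle|^2
\]
of a unit vector $\phi$, and the following notion.

\begin{definition}
A unit vector $\phi$ is a \emph{$k$-impostor} for $\X$ if $\phi\phi^*\notin\X$ but $\phi^{\otimes k}\in\X^k$. Equivalently, $\phi$ lies outside $\X$ and satisfies every equation of $\X$ of degree at most $k$.
\end{definition}

\subsection{Impostors for PEPS}

Our main result is proven in Section~\ref{sec:peps}.

\begin{theorem}[PEPS]\label{thm:peps}
For all $n,r\geq2$ there are constants $c,L>0$ with the following property. Let $G$ be an $m_1\times m_2$ grid with $m_1,m_2\geq L$, let $m=m_1m_2$, and let $\X=\X_{G,r}$. For every integer $1\leq t\leq cm$ there is a unit vector $\phi$ with
\[
E_\X(\phi)\geq1-e^{-ct}
\qquad\text{and}\qquad
\phi^{\otimes k}\in\X^k\ \text{ for all }k\leq2^{cm/t}.
\]
\end{theorem}

For a large constant $t$, the state $\phi$ has fidelity below $1/100$ with every PEPS, and is an impostor up to degree $\dim(\H)^{\Omega(1)}$. This already happens for qubits with bond dimension two, and on strips of constant width.

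\subsection{Impostors for a single loop}

One loop is enough to force exponential degree (see Section~\ref{sec:loop}). In particular, joining the two ends of an MPS changes the required degree from $r+1$ to exponential in the length of the chain.

\begin{theorem}[Periodic MPS]\label{thm:ring}
Let $G$ be the cycle of length $m$, let $r\geq18$ and $n\geq r^2$, and suppose that
\[
h:=\Big\lfloor\tfrac12\big\lfloor\tfrac{r-16}2\big\rfloor\big\lfloor\tfrac{m-3}2\big\rfloor\Big\rfloor-1\geq1 .
\]
Then $\X=\X_{G,r}$ has a $(2^h-1)$-impostor $\phi$ with $E_\X(\phi)\geq(mr)^{-O(1)}$.
\end{theorem}

\begin{theorem}[Any graph with a cycle]\label{thm:cycle}
Suppose that $G$ contains a cycle. Let $r\geq11$, $n\geq r^\Delta$ and $h=\lfloor(r-7)/4\rfloor$. Then $\X=\X_{G,r}$ has a $(2^h-1)$-impostor $\phi$ with $E_\X(\phi)\geq r^{-O(\Delta)}$.
\end{theorem}

This gives a dichotomy. The varieties $\X_{G,r}$ are cut out in degree $2^{o(r)}$, uniformly in $n$, if and only if $G$ is a forest. Table~\ref{table} collects our bounds.

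\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
network & lower bound & upper bound & $E_\X$ of the impostor\\
\hline\hline
forest & & $r+1$ & \\
\hline
fixed $G$ with a cycle, $n=r^\Delta$ & $2^{\Omega(r)}$ & $2^{r^{O(1)}}$ & $r^{-O(1)}$\\
\hline
cycle, fixed $r\geq18$ and $n\geq r^2$ & $2^{\Omega(m)}$ & $2^{O(m\log m)}$ & $m^{-O(1)}$\\
\hline
square grid, fixed $n,r\geq2$ & $2^{\Omega(m)}$ & $2^{O(m\log m)}$ & $\geq0.99$\\
\hline
\end{tabular}
\caption{The degree needed to cut out $\X_{G,r}$. In the last three rows, the same bounds hold for the worst-case degree of the Nullstellensatz hierarchy.}\label{table}
\end{table}

\subsection{Consequences for the hierarchies}

\begin{cor}\label{cor:hier}
Let $\phi$ be a $k$-impostor for $\X$, such as those above. At level $k$:
\begin{enumerate}
\item The $\X$-tensions hierarchy accepts $\phi\phi^*$, even with PPT constraints across all bipartitions, although $\norm{\phi\phi^*-\tau}_1\geq2E_\X(\phi)$ for every $\X$-arable $\tau$.
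\item The eigencomputation hierarchy for $H=\phi\phi^*$ returns $1$, although the maximum of $H$ over $\X$ is $1-E_\X(\phi)$.
\item The Nullstellensatz hierarchy fails to certify that $\U=\spn\{\phi\}$ avoids $\X$.
\end{enumerate}
\end{cor}
\begin{proof}
The three hierarchies look for an extension supported on $\X^k$, for the largest eigenvalue of $H\otimes I^{\otimes k-1}$ compressed to $\X^k$, and for a nonzero vector in $\X^k\cap\U^{\otimes k}$. The product vector $\phi^{\otimes k}$ serves in each case. The distance bound follows by measuring $\phi\phi^*$.
\end{proof}

Thus there is no de Finetti theorem for PEPS-arability at subexponential level. In the other direction, Proposition~\ref{prop:upper} shows that the Nullstellensatz hierarchy always terminates by level $m^{mnr^\Delta}$.

\subsection{Consequences for property testing}

A \emph{test} for $\X$ measures $k$ copies of a pure state. It must accept states in $\X$, and reject states with $E_\X\geq\eps$, each with probability at least $2/3$. It has \emph{perfect completeness} if it always accepts states in $\X$. Soleimanifar and Wright~\cite{SW22} for paths, and Lovitz and Lowe~\cite{LL24} for trees, give tests with perfect completeness that use $O(mr^2/\eps)$ copies.

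The accepting operator of any test with perfect completeness is the identity on $\X^k$, so the test accepts every $k$-impostor with certainty. Together with Proposition~\ref{prop:test}, this gives:

\begin{cor}
Fix $n,r\geq2$ and $0<\eps<1$. Testing PEPS on a square grid of $m$ sites requires $2^{\Omega(m)}$ copies with perfect completeness, while $O(m\log m)$ copies suffice with two-sided error.
\end{cor}

\subsection{Techniques and related work}

Each impostor lies on a line $\phi_z=\phi_0+z\phi'$ that meets $\X$ at $2^h$ roots of unity. To represent $\phi_z$, the local tensors must store $z,z^2,z^4,\dots$, but the contracted state reveals only $z$. The main difficulty is to show that $\phi_0$ is far from $\X$. Networks with loops are not closed~\cite{LQY12,BLF22}, so we must exclude approximations by arbitrarily ill-conditioned tensors. We arrange for certain Schmidt ranks to be as large as the network allows. This forces a rigid structure on every approximation, with no dependence on its condition numbers.

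Equations of tensor network varieties have been studied in small or translation-invariant cases~\cite{CM14,NV18,DMS22}, and their dimensions in~\cite{BDG23}. We know of no earlier degree lower bound for these varieties that is superpolynomial in $m$ or $r$. The closest results in spirit are the exponential degree bounds of Derksen and Makam for invariant rings~\cite{DM20}, and the hardness of orbit closure containment~\cite{BIL21}.

Several ingredients are classical. Repeated squaring is the standard source of exponential degree. Arithmetic by harmonic conjugates goes back to von Staudt; compare the universality theorems in~\cite{Mne88,Laf03}. Dividing one slice of a tensor by another is Strassen's device~\cite{Str83}. Limits and interpolation of tensor networks are used in~\cite{CLVW20}. Our gauge-fixing step is a stable form of the uniqueness of injective representations~\cite{MGP18}, and the two auxiliary registers in Section~\ref{sec:ring} act as programmable gates~\cite{NC97}.

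\section{Background and notation}

We write $e_i$ for standard basis vectors, $\Omega_Z=\sum_ie_i\otimes e_i$ for the \emph{Bell pair} on a space $Z$, and $\vc(A)=\sum_{i,j}A_{ij}\,e_i\otimes e_j$. Operators carry the operator norm. The symbol $O(\delta)$ may denote a matrix of that norm, and $A\propto B$ means that $A$ is a nonzero multiple of $B$.

We also use networks whose edges have different dimensions. Applying a linear map to one physical space preserves a network representation. So does merging several vertices into one, in which case parallel edges merge and their dimensions multiply.

Let $\widehat\X\subseteq\H$ be the cone over $\X$. For a unit vector $\phi$, the measure $E_\X(\phi)$ is the squared distance from $\phi$ to $\widehat\X$. Contractions of networks are dense in $\widehat\X_{G,r}$, so it suffices to bound the distance to those.

\begin{lemma}\label{lem:line}
Let $\phi_z=\phi_0+z\phi'$ and $\omega\in\{1,-1\}$. If $\phi_z\in\widehat\X$ whenever $z^{2^h}=\omega$, then $\phi_0^{\otimes k}\in\X^k$ for all $k<2^h$.
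\end{lemma}
\begin{proof}
The sum of $z^j$ over these roots vanishes for $0<j<2^h$. Hence $\phi_0^{\otimes k}=2^{-h}\sum_z\phi_z^{\otimes k}$.
\end{proof}

\section{Rigidity of saturated networks}

In this section we prove the two lemmas that control approximations. Fix a vector space $W$. A \emph{factorization} of a Hilbert space $H$ is a linear isomorphism $B:W\otimes Y\to H$. Given factorizations $B,B'$ of $H,H'$, call a map $H\to H'$ \emph{passive} if it has the form $B'(I_W\otimes A)B^{-1}$. We assume no bound on the norms of $B$, $B^{-1}$ or $A$.

\begin{lemma}\label{lem:split}
Let $B$ be a factorization of an orthogonal sum $H=\bigoplus_wH_w$ with at most $R$ summands. Suppose that each orthogonal projection $\Pi_w$ is within $\delta$ of a passive map, and that $\delta'=R^2\delta$ is sufficiently small. Then for each $w$ with $\dim H_w=\dim W$ there are an isomorphism $g_w:W\to H_w$, a functional $\lambda_w\in Y^*$ and a map $F_w:H\to H_w$ such that:
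\begin{enumerate}
\item $F_w=\Pi_w+O(\delta')$ and $F_wB=g_w\otimes\lambda_w$.
\item Let $H',B',w'$ satisfy the same hypotheses. If $E:H_w\to H'_{w'}$ has norm at most $2$, and its extension by zero is within $\delta$ of a passive map, then $E=\gamma\,g'_{w'}g_w^{-1}+O(\delta')$ for some scalar $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the summands $1,2,\dots$. The Hermitian operator $\sum_ww\Pi_w$ is within $\delta'$ of a passive map. Integrate the resolvent of that map around the circle of radius $1/2$ about $w$. This gives a passive idempotent $\widetilde\Pi_w=\Pi_w+O(\delta')$, which has the same rank as $\Pi_w$. If that rank is $\dim W$, then $\widetilde\Pi_w=B(I\otimes y_w\lambda_w)B^{-1}$ for a vector $y_w$ and a functional $\lambda_w$ with $\lambda_w(y_w)=1$.

Set $F_w=\Pi_w\widetilde\Pi_w$ and $g_wv=\Pi_wB(v\otimes y_w)$. The projection $\Pi_w$ maps the image of $\widetilde\Pi_w$ isomorphically onto $H_w$, with an inverse $J$ that is within $O(\delta')$ of the inclusion of $H_w$. This proves (1), and shows that $Jv=B(g_w^{-1}v\otimes y_w)$. For a passive approximation $\widetilde E=B'(I\otimes A)B^{-1}$ of $E$ we obtain
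\[
E+O(\delta')=F'_{w'}\widetilde EJ=\lambda'_{w'}(Ay_w)\,g'_{w'}g_w^{-1}.\qedhere
\]
\end{proof}

The next lemma produces passive maps from an approximate network. The Bell pairs $Z_1,Z_2$ will occupy edges for which our constructions have no other use.

\begin{lemma}\label{lem:three}
Let $\dim V=R\dim W$, and let $E_1,E_2,\dots\in\End(V)$ be finitely many operators of norm at most $2$ with $E_1+\dots+E_R=I$. Let $d_i=\dim Z_i$, and consider the three-party vector
\[
T=\sum_x\vc(E_x)_{13}\otimes(e_x)_2\otimes(\Omega_{Z_1})_{12}\otimes(\Omega_{Z_2})_{23}.
\]
Let $\psi$ be the contraction of a triangle network whose edges $13$, $12$, $23$ carry spaces $W,Y,Y'$, where $\dim Y=Rd_1$ and $\dim Y'=Rd_2$. Suppose that $\norm{\psi-T}\leq\delta$ and $Rd_1d_2\delta\leq1/2$. Then the tensor $B:W\otimes Y\to V\otimes Z_1$ of party $1$ is a factorization, and every $E_x\otimes e_ie_i^T$ is within $O(Rd_1d_2\delta)$ of a passive map.
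\end{lemma}
\begin{proof}
Fixing the physical index of party $2$ to $(x,i,j)$ turns $\psi$ into a map $V\otimes Z_2\to V\otimes Z_1$ of the form
\[
B(I_W\otimes A_{xij})C=E_x\otimes e_ie_j^T+O(\delta).
\]
Here $C:V\otimes Z_2\to W\otimes Y'$ is the tensor of party $3$, and the error has norm at most $\delta$. Define maps $Y'\otimes Z_1\to Y\otimes Z_2$ by $A_{xi}=\sum_jA_{xij}\otimes e_je_i^T$ and $A=\sum_{x\leq R}\sum_iA_{xi}$. Then
\[
(B\otimes I)(I_W\otimes A_{xi})(C\otimes I)=(E_x\otimes e_ie_i^T\otimes I_{Z_2})\,\Sigma+O(d_2\delta),
\]
where $\Sigma$ swaps $Z_1$ and $Z_2$. Summing, $(B\otimes I)(I_W\otimes A)(C\otimes I)$ is within $Rd_1d_2\delta$ of the unitary $\Sigma$. Its three factors are square, so they are invertible. Dividing on the right gives
\[
(B\otimes I)(I_W\otimes A_{xi}A^{-1})(B\otimes I)^{-1}=E_x\otimes e_ie_i^T\otimes I_{Z_2}+O(Rd_1d_2\delta).
\]
The $(1,1)$ block with respect to $Z_2$ is the required passive map.
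\end{proof}

\section{A single loop}\label{sec:loop}

In this section we prove Theorems~\ref{thm:ring} and~\ref{thm:cycle}. Both rest on one system of matrices.

\subsection{Squaring with harmonic conjugates}

Let $r\geq3$ and $h\geq1$. Take symbols $\ms a,\ms b,\ms c,\ms x_0,\dots,\ms x_h,\ms y_0,\dots,\ms y_{h-1}$, called \emph{points}, and the following quadruples of points, called \emph{frames}:
\[
\tau_0=(\ms a,\ms b,\ms c,\ms x_0),\quad
\tau_{2i+1}=(\ms a,\ms b,\ms x_i,\ms y_i),\quad
\tau_{2i+2}=(\ms x_i,\ms y_i,\ms c,\ms x_{i+1}),\quad
\tau_{2h+1}=(\ms a,\ms b,\ms c,\ms x_h),
\]
where $0\leq i<h$. The points, the frames and one more symbol $*$ are the $4h+7$ \emph{nodes}. The frame $\tau_0$ has parameter $\theta=z$, and all other frames have parameter $\theta=-1$.

Each frame receives five \emph{arrows}, from its four points in order and from $*$. To these we assign the following operators on $\CC^r=\CC^2\oplus\CC^{r-2}$:
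\[
e_1e_1^T,\qquad e_2e_1^T,\qquad(e_1+e_2)e_1^T,\qquad(e_1+\theta e_2)e_1^T,\qquad0\oplus I_{r-2}.
\]
Write $M_{\tau w}(z)$ for the operator of the arrow $w\to\tau$. Only one of them depends on $z$. Let $\mathfrak g$ be the five-dimensional algebra $\End(\CC^2)\oplus\CC I_{r-2}$.

\begin{lemma}\label{lem:harm}\leavevmode
\begin{enumerate}
\item If $z^{2^h}=-1$, there are invertible $g_w(\eps)\in\mathfrak g$, one for each node, and scalars $\gamma_{\tau w}$, such that $\gamma_{\tau w}g_\tau g_w^{-1}\to M_{\tau w}(z)$ for every arrow as $\eps\to0$.
\item There is an absolute constant $\delta>0$ such that, for every $q\geq1$, no isomorphisms $g_w:W\to\CC^r\otimes\CC^q$ and scalars $\gamma_{\tau w}$ satisfy $\norm{\gamma_{\tau w}g_\tau g_w^{-1}-M_{\tau w}(0)\otimes I_q}\leq\delta$ for every arrow.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $\chi_i=z^{2^i}$, and assign to $\ms a,\ms b,\ms c,\ms x_i,\ms y_i$ the vectors $p_w=(1,0)$, $(0,1)$, $(1,1)$, $(1,\chi_i)$, $(1,-\chi_i)$. For each frame, some $G_\tau\in\mathrm{GL}_2$ sends its four vectors to multiples of $e_1,e_2,e_1+e_2,e_1+\theta e_2$. A diagonal matrix works except for $\tau_{2i+2}$. For that frame $\chi_i\neq\pm1$, and the nonzero numbers $\alpha=(\chi_i+1)/(2\chi_i)$ and $\beta=(\chi_i-1)/(2\chi_i)$ satisfy
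\[
\alpha p_{\ms x_i}+\beta p_{\ms y_i}=p_{\ms c},\qquad
\alpha p_{\ms x_i}-\beta p_{\ms y_i}=\chi_i^{-1}p_{\ms x_{i+1}}.
\]
Now take $g_\tau=G_\tau\oplus I$ for frames, $g_w^{-1}=p_we_1^T+\eps I$ for points, and $g_*^{-1}=\eps I_2\oplus I$.

(2) Suppose that such maps exist for a small $\delta$. Let $V$ be the quotient of $W$ by $g_*^{-1}(\CC^{r-2}\otimes\CC^q)$. For each point $w$, let $p_w:\CC^q\to V$ be induced by $v\mapsto g_w^{-1}(e_1\otimes v)$.

Consider a frame whose points have maps $p_1,\dots,p_4$. The relevant block columns of its first, second and fifth arrows form a matrix $I+O(\delta)$. Express the first block columns of the other two arrows in this basis, apply $g_\tau^{-1}$, and pass to $V$. We find that $[\,p_1\ p_2\,]$ is invertible and that, for some nonzero scalars $\alpha,\beta$,
\begin{equation}\label{eq:frame}
\begin{aligned}
p_3&=\alpha p_1(I+O(\delta))+\beta p_2(I+O(\delta)),\\
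p_4&\propto\alpha p_1(I+O(\delta))+\beta p_2(\theta I+O(\delta)).
\end{aligned}
\end{equation}
These relations keep their form when any $p_w$ is rescaled. Using $\tau_0$, choose coordinates $V=\CC^q\oplus\CC^q$ in which $p_{\ms a},p_{\ms b}$ are multiples of the two inclusions and $p_{\ms c}=\binom II+O(\delta)$.

We claim that each $p_{\ms x_i}$ has a multiple within $1/10$ of $\binom I0$. For $i=0$ this follows from $\tau_0$, since $z=0$. Assume it for $i$. By $\tau_{2i+1}$ we can rescale so that
\[
p_{\ms x_i}=\binom{I+O(\delta)}{\chi(I+O(\delta))},\qquad
p_{\ms y_i}=\binom{I+O(\delta)}{-\chi(I+O(\delta))},
\]
and the hypothesis gives $0<|\chi|\leq1/8$. Let $\alpha,\beta$ belong to $\tau_{2i+2}$, and put $\mu=|\alpha|+|\beta|$. The first line of~\eqref{eq:frame} gives
\[
\alpha+\beta=1+O(\delta+\delta\mu),\qquad
\chi(\alpha-\beta)=1+O(\delta+\delta\mu|\chi|).
\]
Since $\mu\leq|\alpha+\beta|+|\alpha-\beta|$, it follows that $\mu\leq3/|\chi|$. The second line, multiplied by $\chi$, now reads
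\[
p_{\ms x_{i+1}}\propto\binom{\chi(\alpha-\beta)I}{\chi^2(\alpha+\beta)I}+O(\delta)=\binom I{\chi^2I}+O(\delta).
\]
This proves the claim. But $\tau_{2h+1}$ gives $p_{\ms x_h}\propto\binom I{-I}+O(\delta)$, a contradiction.
\end{proof}

\subsection{Graphs with a cycle}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $u',u,v$ be consecutive vertices of a shortest cycle, which has no chords. Identify the $4h+7$ nodes with distinct elements of $\{1,\dots,r\}$. Let $E_x(z)$ run over the following operators on $\CC^r\otimes\CC^r$: the $r$ projections $I\otimes e_we_w^T$, and $M_{\tau w}(z)\otimes e_\tau e_w^T$ for each arrow. There are at most $r^2$ of them. Define
\[
\phi_z=\sum_x\vc(E_x(z))_{uu'}\otimes(e_x)_v\otimes\bigotimes\Omega_{\CC^r},
\]
with one Bell pair for each edge at $u$ or $v$ that is off the cycle. Vertices that hold nothing are in a fixed state. All local dimensions are at most $r^\Delta$.

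Let $z^{2^h}=-1$, and put $g=\sum_wg_w(\eps)\otimes e_we_w^T$, with $g_w=I$ for unused indices. By Lemma~\ref{lem:harm}(1), each $E_x(z)$ is a limit of operators $g(I\otimes A_x)g^{-1}$. Place $g$ at $u$, $A_x$ at $v$, and $g^{-1}$ at $u'$. The edge $uu'$ carries the first tensor factor, and the rest of the cycle carries the second. This shows that $\phi_z\in\widehat\X$, so Lemma~\ref{lem:line} applies.

Now suppose that a contraction $\psi$ satisfies $\norm{\psi-\phi_0}\leq\delta$. Project each site onto the space used above, and merge all vertices other than $u$ and $v$. Let $q=r^{\deg u-2}$. Lemma~\ref{lem:three} applies to the operators $E_x(0)\otimes I_q$, with $\dim W=rq$, $R=r$, $d_1=1$ and $d_2=r^{\deg v-2}$. Lemma~\ref{lem:split}(2) then gives maps $g_w$ as in Lemma~\ref{lem:harm}(2), with error $r^{O(\Delta)}\delta$. Hence $\delta\geq r^{-O(\Delta)}$. Since $\norm{\phi_0}\leq r^{O(\Delta)}$, the vector $\phi_0/\norm{\phi_0}$ is the desired impostor.
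\end{proof}

\subsection{Periodic matrix product states}\label{sec:ring}

On a long ring we process the frames in batches and reuse the bond space. Two auxiliary registers keep the Schmidt ranks maximal while nodes are created and discarded.

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
\emph{Construction.} Let $p=\lfloor(r-16)/2\rfloor$ and $T=\lfloor(m-3)/2\rfloor$. Divide the $2h+2\leq pT$ frames, in order, into batches $1,\dots,T$ of size at most $p$, with any empty batches last.

For $0\leq s\leq T$, \emph{stage} $s$ has $r-10$ \emph{ordinary registers}, each a copy of $\CC^r$. There is one for each of $\ms a,\ms b,\ms c,*$, one for each other point used in batch $s+1$, and one for each frame in batch $s$. These number at most $4+(p+2)+p\leq r-10$, and the remainder are dummies that belong to this stage only. Each node is present in an interval of stages. Every stage also has two registers $\ms F$ and $\ms D$, each a copy of $(\CC^r)^{\oplus5}$. The registers of a stage sum to a space $V_s$ of dimension $r^2$.

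The sites $2,\dots,m-1$ are alternately \emph{idle} and \emph{active}, beginning with an idle site, until there have been $T$ active sites. The one or two remaining sites are idle. Site $j$ has a list of at most $r^2$ operators $E^j_x$. For an idle site these are the projections onto the registers of the current stage. For the $s$-th active site they are the following maps $V_{s-1}\to V_s$, each extended by zero:
\begin{itemize}
\item the identity on each register common to both stages, including $\ms F$ and $\ms D$;
\item $M_{\tau w}(z)$, for each arrow into a frame of batch $s$;
\item the map $(v_1,\dots,v_5)\mapsto v_1$ from $\ms F$ to each ordinary register of $V_s$;
\item the map $v\mapsto(v,0,0,0,0)$ from each ordinary register of $V_{s-1}$ to $\ms D$.
\end{itemize}
Define
\[
\phi_z=\sum_{x_2,\dots,x_{m-1}}\vc\big(E^{m-1}_{x_{m-1}}\cdots E^2_{x_2}\big)_{m,1}\otimes e_{x_2}\otimes\dots\otimes e_{x_{m-1}}.
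\]
This is affine in $z$. A nonzero product changes register at most three times, as in $\ms F\to w\to\tau\to\ms D$. Hence $\norm{\phi_0}\leq(mr)^{O(1)}$.

\emph{Membership.} Let $z^{2^h}=-1$. Take $g_w(\eps)$ from Lemma~\ref{lem:harm}(1), and $g_w=I$ for dummies. Let $N_1=I,N_2,\dots,N_5$ be a basis of $\mathfrak g$. For $\eta\neq0$, define isomorphisms $g_{\ms F},g_{\ms D}$ from $\CC^r\otimes\CC^5$ to the two auxiliary registers by
\begin{align*}
g_{\ms F}^{-1}(v_1,\dots,v_5)&=\sum_lN_lv_1\otimes e_l+\eta\sum_{l\geq2}v_l\otimes e_l,\\
g_{\ms D}\Big(\sum_lv_l\otimes e_l\Big)&=\Big(\sum_lN_lv_l,\ \eta v_2,\dots,\eta v_5\Big).
\end{align*}
If $g_w^{-1}=\sum_l\lambda_lN_l$, then $g_w(I\otimes\lambda^T)g_{\ms F}^{-1}$ tends to the map $\ms F\to w$ as $\eta\to0$. If $g_w=\sum_l\mu_lN_l$, then $g_{\ms D}(I\otimes\mu)g_w^{-1}$ tends to the map $w\to\ms D$.

Let $g^{(s)}:\CC^r\otimes\CC^r\to V_s$ be the direct sum of the isomorphisms of stage $s$. Letting $\eta\to0$ and then $\eps\to0$, every $E^j_x$ is a limit of maps $g^{(s')}(I\otimes A^j_x)(g^{(s)})^{-1}$. The products of these maps telescope to a periodic MPS, in which the edge from $m$ to $1$ carries the first tensor factor. So $\phi_z\in\widehat\X$.

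\emph{Distance.} Let $\psi$ be a periodic MPS with matrices $A^j_x$, and suppose that $\norm{\psi-\phi_0}\leq\delta$. Let $W$ be the space on the edge from $m$ to $1$. Let $Y_j$ be the space on the edge from $j$ to $j+1$, and let $V^j$ be the stage space at that edge.

In $\phi_0$, every basis vector of $V^j$ is produced by some setting of the indices at sites $1,\dots,j$. To reach an ordinary register in a stage $s\geq1$, stay in $\ms F$ until the last active site. In all other cases, stay in the desired register throughout. Symmetrically, using $\ms D$, every coordinate functional on $V^j$ is produced by some setting at sites $j+1,\dots,m$.

The same settings in $\psi$ define maps $C_j:V^j\to W\otimes Y_j$ and $B_j:W\otimes Y_j\to V^j$. Comparing entries of $\psi$ and $\phi_0$ gives
\[
B_jC_j=I+O(\delta),\qquad B_j(I\otimes A^j_x)C_{j-1}=E^j_x+O(\delta).
\]
All of these spaces have dimension $r^2$. Thus each $B_j$ is a factorization, and each $E^j_x$ is within $O(\delta)$ of a passive map.

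At an idle site, these passive maps sum to $I+O(r\delta)$. Dividing by this sum on either side shows that the register projections at both adjacent edges are within $O(r\delta)$ of passive endomorphisms. Every edge $(j,j+1)$ touches an idle site. So Lemma~\ref{lem:split} gives an isomorphism $g_{w,j}$ for each ordinary register at each such edge.

Apply Lemma~\ref{lem:split}(2) to the identity maps and to the arrows. The identity maps give $g_{w,j}\propto(I+O(r^3\delta))g_{w,j-1}$ for as long as $w$ is present. Choosing one edge for each node, we therefore obtain maps as in Lemma~\ref{lem:harm}(2), with $q=1$ and error $O(mr^3\delta)$. Hence $\delta\geq(mr)^{-O(1)}$, and Lemma~\ref{lem:line} completes the proof.
\end{proof}

\section{Projected entangled pair states}\label{sec:peps}

In this section we prove Theorem~\ref{thm:peps}. In two dimensions we can give every constraint a constant share of the norm of the state, and this leads to constant distance. All constants in this section depend only on $n$ and $r$.

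\subsection{A chain with labels}

A \emph{site tensor} is an $r\times r$ matrix with entries in $\CC^{r^2}$. Site tensors multiply as matrices, with tensor products of their entries. Let $K$ be the site tensor with entries $K_{ij}=e_i\otimes e_j$, which outputs both of its indices. We also write $f_0,\dots,f_{r^2-1}$ for the standard basis of $\CC^{r^2}$.

Consider a chain of $M=3h+5$ sites. Each site has a set of \emph{labels}, and each label has a site tensor. This tensor depends on a root $z$ of $z^{2^h}=1$ and on a small $\eps$. A \emph{pattern} is a designated word of labels on consecutive sites. Its \emph{value} is the limit, as $\eps\to0$, of the product of its tensors times a suitable power of $\eps$. Every site has a label $\circ$, with tensor $K$, which occurs in no pattern.

\paragraph{Matrix labels.}
Let $P=e_1e_1^T$, $D(y)=P+y(I-P)$ and $D_i=D(z^{2^i})$. Site $3$ has a label $\ms S$ with matrix $D_0$. For $1\leq i\leq h$ there are the following labels and matrices:
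\[
\begin{array}{c|c|c}
\text{site }3i+1&\text{site }3i+2&\text{site }3i+3\\\hline
\ms V_i:\ D_{i-1}^{-1}&\ms X_i:\ D_{i-1}&\ms X_i':\ D_{i-1}\\
\ms P_i:\ P&\ms J_i:\ I&\ms P_i':\ P
\end{array}
\]
For a label with matrix $A$, choose $r^2-1$ pairs of vectors with $x_l^TAy_l=0$, such that the functionals $N\mapsto x_l^TNy_l$ are linearly independent. To see that they exist, reduce to $A=I_\rho\oplus0$. Then take all pairs $(e_i,e_j)$ except those with $i=j\leq\rho$, together with $(e_1+e_i,e_1-e_i)$ for $2\leq i\leq\rho$. Choose matrices $A_l$ with $x_l^TA_{l'}y_l=\delta_{ll'}$, and give the label the tensor
\[
B=A\otimes f_0+\eps\sum_{l=1}^{r^2-1}A_l\otimes f_l .
\]

Write $\ms Y_0=\ms S$ and $\ms Y_i=\ms X_i\ms X_i'$. The following patterns, for $1\leq i\leq h$, are called \emph{checks}. The value of each is the indicated matrix times a tensor power of $f_0$.
\begin{equation}\label{eq:checks}
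\begin{gathered}
\ms S\mapsto D(z),\qquad\ms Y_h\mapsto I,\qquad
\ms P_i,\ \ms P_i',\ \ms P_i\ms X_i,\ \ms X_i\ms P_i'\mapsto P,\\
\ms Y_{i-1}\ms V_i,\quad\ms V_i\ms X_i,\quad\ms Y_{i-1}\ms V_i\ms J_i,\quad\ms V_i\ms J_i\ms X_i'\ \mapsto I .
\end{gathered}
\end{equation}

\paragraph{Padding labels.}
The remaining labels serve to make the local ranks maximal. For each matrix label and each $l$, let $G_l=e_1x_l^T+\eps^2I$ and $H_l=y_le_1^T+\eps^2I$. Add four new labels: one with tensor $KG_l$ on the site to the left, one with tensor $H_lK$ on the site to the right, and two with tensors $G_l^{-1}K$ and $KH_l^{-1}$ on the site itself. Add three patterns:
\begin{gather*}
(KG_l)(G_l^{-1}K)=KK,\qquad(KH_l^{-1})(H_lK)=KK,\\
\eps^{-1}(KG_l)\,B\,(H_lK)\longrightarrow K(P\otimes f_l)K .
\end{gather*}
Each site now has at most $8r^2$ labels. Bring this number up to $R=r^5$ with new labels whose tensor is $K$, each of which is a one-letter pattern.

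Only the value of the pattern $\ms S$ depends on $z$. We use the formulas above to define all values for arbitrary $z\in\CC$.

\paragraph{The state.}
Patterns have length at most four, and boundedly many of them meet each site. So we can divide them into a constant number $Q$ of classes, such that at least two sites lie between any two patterns of one class. We take $Q$ to be a power of $r$, and leave at least one class empty.

For a class $\kappa$, let $w(\kappa)$ be the string that consists of its patterns and has $\circ$ elsewhere. Multiply the values of these patterns and the intervening tensors $K$, and regard the resulting matrix as a vector
\[
\xi_\kappa(z)\in\CC^r\otimes(\CC^{r^2})^{\otimes M}\otimes\CC^r.
\]
Scale it by a constant so that $\norm{\xi_\kappa(0)}=1$.

Let $\Gamma$ be the network with the following edges: a path $u_0,\dots,u_{M+1}$ of bond dimension $r$, a path $a_1,\dots,a_M$ of bond dimension $Q$, and paths $u_j,v_j,a_j$ of bond dimension $R$ for $1\leq j\leq M$. Place $\xi_\kappa$ on the first path, and define
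\[
\phi_z=\frac1{\sqrt Q}\sum_\kappa\xi_\kappa(z)\otimes\bigotimes_{j=1}^M(e_{w_j(\kappa)})_{u_j}\otimes(e_{w_j(\kappa)})_{v_j}\otimes(e_\kappa)_{a_j}.
\]
This is affine in $z$, and $\norm{\phi_0}=1$.

\begin{lemma}\label{lem:chain}\leavevmode
\begin{enumerate}
\item If $z^{2^h}=1$, then $\phi_z$ is a limit of contractions of $\Gamma$.
\item The marginal of $\phi_0$ on $u_jv_j$ has support $\bigoplus_w\CC^{r^2}\otimes e_w\otimes e_w$.
\item Project the labels of consecutive sites $u_j$ onto the word $\circ\circ$, or onto $\circ\pi\circ$ for a check $\pi$. The resulting unnormalized marginal on the spaces $\CC^{r^2}$ of these sites has support $\CC^r\otimes\vc(T)\otimes\CC^r$. Here $T=I$ in the first case, and $T$ is the value of $\pi$ at $z=0$ in the second.
\end{enumerate}
In (2) and (3), all nonzero eigenvalues are at least $1/(Qr^2)$.
\end{lemma}
\begin{proof}
For (1), let the vertices $a_j$ share and output $\kappa$. The vertex $a_1$ supplies the normalization and the power of $\eps$ for that class. The vertex $a_j$ sends $w_j(\kappa)$ through $v_j$ to $u_j$. Both output the label, and $u_j$ applies its site tensor. Now let $\eps\to0$.

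The classes are orthogonal on $a_1$, so the marginals in (2) and (3) are sums over $\kappa$. Each summand is supported in the stated space. For (2), a matrix label at $u_j$ occurs with the pure state $f_0$ in a check, and with every other $f_l$ in a padding pattern. Every other label occurs with a maximally mixed state, in the empty class or in a pattern with value $K$ or $KK$. For (3), use the empty class or the class of $\pi$. There the two outermost indices of the window are halves of separate Bell pairs.
\end{proof}

\subsection{Embedding the chain in the lattice}

\begin{lemma}\label{lem:block}
For every $\ell$ there is $b$ with the following property. Let $T$ be a tensor whose legs have dimension $r$, with at most $\ell$ physical legs, and at most $\ell$ virtual legs at the middle of each side of a $b\times b$ block. Mark any of the other edges leaving the block. Then PEPS tensors on the block can realize $T$, together with the identity map from each marked edge to a new physical leg. The physical legs are stored in the sites by an isometry that does not depend on the entries of $T$.
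\end{lemma}
\begin{proof}
First write $T$ as a network of tensors with at most three legs. Copy the tuple of indices $\mathbf i$, compute each indicator $[\mathbf i=\mathbf j]$ by a Boolean circuit, and contract that bit with $(1,T_{\mathbf j})$. The shape of this network does not depend on the entries of $T$. A lattice site can implement a crossing of two wires, so the network can be drawn in a grid of bounded size. Unused indices are held at a fixed value.

To store a physical leg, run it along a line of sites, $d=\lceil\log_nr\rceil$ of which each output one of its base-$n$ digits. Marked edges run straight inward for $2d$ sites. Horizontal lines write on the black sites of a checkerboard and vertical lines on the white sites, so they do not conflict at the corners. For large $b$, the drawing of $T$ fits inside this margin.
\end{proof}

Fix $b$ large enough for the vertices of $\Gamma$. A \emph{patch} is a rectangle of $b\times b$ blocks whose sides exceed a suitable constant. Run a ribbon, three blocks wide, back and forth across the patch. Keep it at least two blocks away from its other rows and from the boundary. Cut the ribbon across its straight parts into segments, each of which is a column of three blocks or a whole U-turn.

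The three lanes of segment $j$ are the regions $u_j,v_j,a_j$, in that order. From segments $0$ and $M+1$ we use only the first lane. Each remaining block is a region of its own, called a \emph{spacer}. We can take $h$ proportional to the area of the patch. All regions have bounded size. For $1\leq j\leq M$, the region $u_j$ meets each of $u_{j\pm1}$ along exactly $b$ lattice edges. Its other neighbors are $v_j$ and some spacers, none of which touches the boundary of the patch.

Assign each edge of $\Gamma$ to lattice edges at the middle of a block side. Put a normalized Bell pair $\Omega_{\CC^r}/\sqrt r$ on every other lattice edge that joins two regions of the patch. Let $\Phi_z$ be the tensor product of $\phi_z$ with these Bell pairs, stored as in Lemma~\ref{lem:block}. In a U-turn, the first block of each lane holds the tensor and the other blocks pass a wire along. By Lemmas~\ref{lem:chain}(1) and~\ref{lem:block},
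\begin{equation}\label{eq:member}
\Phi_z\text{ is a limit of PEPS on the patch whenever }z^{2^h}=1.
\end{equation}

\subsection{Distance from the PEPS variety}

\begin{prop}\label{prop:far}
There is a constant $\delta_0>0$, independent of the size of the patch, with the following property. Let $\psi$ be a unit vector obtained by contracting PEPS tensors on the patch with one arbitrary external tensor, attached along the boundary. Then $\norm{\psi-\Phi_0\otimes\zeta}\geq\delta_0$ for every unit vector $\zeta$ of the external system.
\end{prop}
\begin{proof}
Suppose that the distance is at most a small $\delta$. Merge each region into one vertex, and apply the adjoint of its storage isometry. The link between $u_j$ and $u_{j+1}$ now carries $\CC^s=\CC^r\otimes\CC^q$, where $q=r^{b-1}$. Write $A\sim A'$ if some nonzero multiple of $A$ equals $A'+O(\delta)$.

\emph{Step 1: recovering the labels.} Fix $1\leq j\leq M$. Let party $1$ be $u_j$, let party $2$ consist of its neighbors other than $u_{j\pm1}$, and let party $3$ be everything else. The edge $13$ carries $W=\CC^s\otimes\CC^s$. The edges $12$ and $23$ have dimensions $R\dim Z_1$ and $R\dim Z_2$, where $Z_1,Z_2$ collect the Bell pairs on them. The physical space of $u_j$ is $\big(\bigoplus_wH_w\big)\otimes Z_1$, where
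\[
H_w=\CC^{r^2}\otimes e_w\otimes\CC^q\otimes\CC^q\cong\CC^s\otimes\CC^s .
\]

By Lemma~\ref{lem:chain}(2), maps of bounded norm on parties $2$ and $3$ take $\Phi_0\otimes\zeta$ to the vector $T$ of Lemma~\ref{lem:three}, with $E_w$ the projection onto $H_w$. Apply the same maps to $\psi$. Use Lemma~\ref{lem:three}, and then Lemma~\ref{lem:split} with the summands $H_w\otimes e_i$. For $i=1$ we obtain maps $F_{j,w}=\Pi_w\otimes e_1^T+O(\delta)$ such that the tensor $B_j$ of $\psi$ at $u_j$ satisfies
\[
F_{j,w}B_j=g_{j,w}\otimes\lambda_{j,w},\qquad g_{j,w}:\CC^s\otimes\CC^s\to H_w\ \text{ invertible}.
\]
So applying $F_{j,w}$ disconnects $u_j$ from all its neighbors except $u_{j\pm1}$. We regard $g_{j,w}$ as an $s\times s$ site tensor.

Take a word as in Lemma~\ref{lem:chain}(3), and apply the corresponding maps $F_{j,w}$ to $\psi$. On the window, the result is supported in the span of the $s^2$ entries of the product of the tensors $g_{j,w}$. It is also within $O(\delta)$ of the corresponding projection of $\Phi_0\otimes\zeta$. The marginal of the latter has $s^2$ nonzero eigenvalues, all bounded below. Its support is $\CC^s\otimes\vc(T')\otimes\CC^s$, where $T'$ is the tensor $T$ of Lemma~\ref{lem:chain}(3) together with Bell pairs $\Omega_{\CC^q}$ on the links of the window. Therefore
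\begin{equation}\label{eq:window}
\spn\Big\{\text{entries of }\textstyle\prod_jg_{j,w_j}\Big\}\quad\text{is within $O(\delta)$ of}\quad\CC^s\otimes\vc(T')\otimes\CC^s
\end{equation}
in the Grassmannian.

\emph{Step 2: fixing the gauge.} Let $\cS=\CC^s\otimes\Omega_{\CC^s}\otimes\CC^s$. For the word $\circ\circ$, \eqref{eq:window} says that $(g_{j,\circ}\otimes g_{j+1,\circ})\cS$ is within $O(\delta)$ of $\cS$. The orbit of $\cS$ under $\mathrm{GL}_{s^2}\times\mathrm{GL}_{s^2}$ is a locally closed submanifold, and the orbit map is a submersion onto it. Hence $(g_{j,\circ},g_{j+1,\circ})$ is an element $I+O(\delta)$ times an element of the stabilizer of $\cS$.

The stabilizer consists of the pairs $(\alpha\otimes\gamma,\ \gamma^{-T}\otimes\beta)$. Indeed, the operators $x$ for which $(x\otimes I-I\otimes y)\cS=0$ for some $y$ form the algebra $I\otimes\End(\CC^s)$. The first member of a stabilizing pair normalizes this algebra, so it is a tensor product. The same holds for the second member, and together they must preserve the line through $\Omega$.

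Change basis on each link, for all labels at once, so that $\gamma=I$. For $2\leq j\leq M-1$ we then have
\[
g_{j,\circ}=(I+O(\delta))(\alpha\otimes I)=(I+O(\delta))(I\otimes\beta)
\]
for some $\alpha,\beta$. Thus $\alpha\otimes\beta^{-1}=I+O(\delta)$. A partial trace gives $\alpha\sim I$, and so $g_{j,\circ}\sim I$.

Now let $\pi$ be a check. The two sites next to it lie in the range $2,\dots,M-1$, so~\eqref{eq:window} shows that the product of the tensors $g_{j,w}$ along $\pi$ is $\sim T'$. Contract each physical space with $f_0^T\otimes\Omega_{\CC^q}^T$. This assigns one $s\times s$ matrix to each matrix label, which we denote by the same letter in italics. These matrices satisfy all the relations~\eqref{eq:checks} with $z=0$, with $\sim$ in place of $\mapsto$, and with each right side tensored with $I_q$.

\emph{Step 3: the relations are inconsistent.} Let $\Pi=P\otimes I_q$. We claim that each $Y_i$ has a multiple within $1/10$ of $\Pi$. This holds for $Y_0=S\sim\Pi$. Suppose that $Y=Y_{i-1}$ is scaled so that $\norm{Y-\Pi}\leq1/10$.

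The relations $YV_i\sim I$ and $V_iX_i\sim I$ give $X_i\propto(I+O(\delta))Y(I+O(\delta))$. The same holds for $X_i'$, with $V_iJ_i$ in place of $V_i$. So we may scale both $X_i$ and $X_i'$ to be $Y+O(\delta)$.

The four relations that involve $P_i$ and $P_i'$ show that $\Pi Y$ and $Y\Pi$ are each within $O(\delta)$ of a multiple of $\Pi$. Hence
\[
Y=\lambda\Pi+N+O(\delta),\qquad N=(I-\Pi)Y(I-\Pi),
\]
where $|\lambda-1|\leq1/10+O(\delta)$ and $\norm N\leq1/10$. It follows that
\[
\lambda^{-2}Y_i=\lambda^{-2}X_iX_i'=\Pi+\lambda^{-2}N^2+O(\delta).
\]
This proves the claim for all $\delta$ below a threshold that does not depend on $i$ or $h$. Since $\Pi\neq0,I$, the claim for $i=h$ contradicts $Y_h\sim I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peps}]
For large $L$ and small $c$, the grid contains $t$ disjoint congruent patches of area $\Omega(m/t)$. Each supports the construction with $h=\Omega(m/t)$. Let $\phi$ be $\Phi_0$ on every patch, and a product state elsewhere.

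By~\eqref{eq:member}, replacing the $t$ factors by $\Phi_{z_1},\dots,\Phi_{z_t}$, where $z_i^{2^h}=1$, gives a vector in $\widehat\X$. Averaging over each $z_i$ separately, as in Lemma~\ref{lem:line}, shows that $\phi^{\otimes k}\in\X^k$ for $k<2^h$.

Now let $\psi$ be a normalized PEPS, and project the patches onto $\Phi_0$ one after another. Before each projection, the current state has the form required by Proposition~\ref{prop:far} for the next patch. So each projection succeeds with conditional probability at most $1-\delta_0^2/2$. Therefore $|\langle\phi,\psi\rangle|^2\leq(1-\delta_0^2/2)^t$, and decreasing $c$ completes the proof.
\end{proof}

\begin{remark}
Since $\Phi_0=\frac12(\Phi_1+\Phi_{-1})$, the impostor lies in $\X_{G,2r}$. The testing lower bound thus holds even if the input is promised to lie in $\X_{G,2r}$.
\end{remark}

\section{Upper bounds}

In this section we record the two upper bounds used in the introduction. Both follow standard arguments; see~\cite{Vas96} for the first, and~\cite{HLM17} for testing finite sets of states. Let $\X=\X_{G,r}$, and let $D=\sum_vnr^{\deg v}$ be the number of parameters of the network.

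\begin{prop}\label{prop:upper}
We have $\deg\X\leq m^D$. If a subspace $\U$ avoids $\X$, then $\X^k\cap\U^{\otimes k}=\{0\}$ for $k=\deg\X$. In particular, $\X$ is cut out in this degree.
\end{prop}
\begin{proof}
The cone $\widehat\X$ is the closure of the image of a map given by forms of degree $m$ in $D$ variables. So it is irreducible, and B\'ezout's theorem gives the degree bound.

Choose $\dim\widehat\X$ generic linear forms that vanish on $\U$. Their only common zero on $\widehat\X$ is the origin. The coordinate ring of $\widehat\X$ is therefore a finite module of rank $k$ over the polynomial ring that they generate. It is a domain and the polynomial ring is normal, so every linear form $\ell$ satisfies a monic homogeneous equation of degree at most $k$ over that ring. Hence $\ell^k\in I(\X)+I(\U)$. These powers span all forms of degree $k$, and taking annihilators gives the result.
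\end{proof}

\begin{prop}\label{prop:test}
There is a test for $\X$ with two-sided error that uses $O(\eps^{-1}D\log(D/\eps))$ copies.
\end{prop}
\begin{proof}
Wirtinger's formula for the volume of $\X$, together with Lelong's lower bound on its volume in a small ball~\cite{GH78}, shows that $\X$ has a $\rho$-net of size at most $\deg\X\cdot O(1/\rho)^{2D}$ in trace distance. Let $\mathcal N$ be such a net for $\rho=1/(10\sqrt k)$, so that $\log|\mathcal N|=O(D\log(mk))$.

Let $S=\sum_{\psi\in\mathcal N}(\psi\psi^*)^{\otimes k}$, and accept on the spectral subspace where $S\geq1/10$. Since $(\psi\psi^*)^{\otimes k}\leq S$, each net point is rejected with probability at most $1/10$. Each state of $\X$ is then rejected with probability at most $1/5$. A state with $E_\X\geq\eps$ is accepted with probability at most $10|\mathcal N|(1-\eps)^k$, which is below $1/3$ for the stated $k$.
\end{proof}

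\begin{remark}
Our results leave a factor of $\log m$ between the exponents in Table~\ref{table}. For periodic MPS, we do not know whether the degree is exponential when $2\leq r<18$, or whether impostors of exponential degree exist at constant distance.
\end{remark}

\end{document}
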